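# On Approximate Inference for Sparse Variables without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate inference by information projection selects the $k$ coordinates whose subspace carries the most mass under a base density. Koyejo, Khanna, Ghosh and Poldrack state that the log mass is always monotone submodular, so that greedy selection attains the ratio $1-1/e$. We show that this fails even for Gaussians, and give a replacement that does not use submodularity. It depends on a spectral interaction parameter $\kappa$, which is finite whenever the objective is strictly increasing. For fixed $\kappa$ and $\epsilon$, a randomized polynomial-time algorithm attains the ratio $\rho-\epsilon$, where $H(\rho)/\rho=\kappa\log\kappa/(\kappa-1)$ and $H$ is the binary entropy. This exceeds $1-1/e$ for $\kappa\le1.08$. The case $\kappa=1$ gives $\rho=0.648\ldots$ and includes the discrete distributions with log-concave generating polynomials. For every $\kappa\ge1$, no algorithm making polynomially many evaluations of the objective does better.

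## 1 Introduction

High-dimensional Bayesian models are often useful only when few variables are allowed to be active. Koyejo, Khanna, Ghosh and Poldrack [1] impose this structure by information projection. They restrict a base density to a coordinate subspace of dimension $k$, and seek the subspace of largest log mass. Their main result, Theorem 8 of [1], states that the normalized log mass is monotone submodular for every base density. Greedy forward selection would then have ratio $1-1/e$ [2]. Khanna et al. [3] build on the same statement for matroid and group constraints.

The statement is false in that generality. Its proof invokes a theorem of Madiman and Tetali [4] that requires the reference measure to be a product. We therefore ask which property of the base density makes the projection approximable, and what the best ratio is.

The usual substitute for submodularity is a submodularity ratio $\gamma\le1$, which gives $1-e^{-\gamma}$ [5, 6]. This is optimal when only $\gamma$ is known [7], and recent work extends the theory to matroids [8, 9]. Within this theory, ratios above $1-1/e$ need further assumptions such as bounded curvature [10, 11]. Another line of work rounds concave relaxations of determinants and stable polynomials, with an additive error in the logarithm [12, 13, 14]. We borrow its idea of relaxing through a generating polynomial, but we obtain a multiplicative guarantee and do not need the relaxation to be concave.

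The paper makes three contributions.

- We show that the objective of [1] can be any normalized set function, and that greedy selection has no constant ratio even for Gaussians with a monotone objective (Section 2).
- We introduce the parameter $\kappa$ and give an algorithm with an explicit ratio $\rho(\kappa)$. It uses only the evaluations available to greedy selection (Section 3).
- We prove a matching unconditional lower bound for every $\kappa\ge1$ (Section 3.1).

The proofs are in the supplement that follows the references.

### 1.1 Preliminaries

Logarithms are natural, and $H(t)=-t\log t-(1-t)\log(1-t)$. For $S\subseteq[d]$, let $S'$ be its complement and $1_S$ its indicator vector. Let $p$ be a density on $\mathbb R^d$, or on a product of $d$ countable sets with counting measure. Given a vector $c$ of default values, put
$$J(S)=\log p(x_{S'}=c_{S'})=\log\int p(x_S,c_{S'})\,dx_S .$$

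**Assumption 1.** *$J(S)$ is finite for all $S\subseteq[d]$.*

The normalized objective, written $\tilde J$ in [1], is $F(S)=J(S)-J(\emptyset)$. The task is to approximate $\mathrm{OPT}=\max_{|S|\le k}F(S)$, where $k\le d$. Evaluations of $F$ and real arithmetic have unit cost. *Polynomial time* means polynomial in $d$ and in $F([d])=-\log p(c)$.

For $y\in[0,1]^d$, let $\pi_y$ be the law of a random set that contains each $i$ independently with probability $y_i$. Define
$$g(y)=\sum_S e^{F(S)}\pi_y(S),\qquad \Phi=\log g,\qquad \mu_y(S)=\frac{e^{F(S)}\pi_y(S)}{g(y)} .$$
We call $g$ the *evidence*. It is the marginal likelihood of a spike and slab model with inclusion probabilities $y$, and $\mu_y$ is the posterior law of the support. Subscripts on $\Phi$ denote partial derivatives. Since $g$ is affine in each variable, $\Phi_{ii}=-\Phi_i^2$.

## 2 Base densities for sparse structure

We first show that some restriction on the base density is necessary.

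**Proposition 2.** *(a) Every set function with $F(\emptyset)=0$ is the normalized objective of a smooth positive density on $\mathbb R^d$ with $c=0$.*

*(b) For every $k\ge2$ there is a centered Gaussian on $\mathbb R^{2k}$ for which $F$ is monotone and greedy selection can return a value of at most $(4/k)\,\mathrm{OPT}$.*

By (a), $F$ may equal $1$ on one hidden $k$-set and on all sets of size above $k$, and $0$ elsewhere. So monotonicity alone gives no efficient algorithm any guarantee. We use the following condition, with a parameter $\kappa>0$.

**Condition 3.** *$F$ is monotone, and for all $y\in[0,1]^d$,*
$$\nabla^2\Phi(y)\preceq(\kappa-1)\,\mathrm{diag}\big(\Phi_1(y)^2,\dots,\Phi_d(y)^2\big).$$

If $F$ is strictly increasing, then every $\Phi_i$ is positive. Define the *interaction matrix* $R(y)$ by $R_{ii}=0$ and $R_{ij}=\Phi_{ij}/(\Phi_i\Phi_j)$ for $i\neq j$. Condition 3 then says that $\lambda_{\max}(R(y))\le\kappa$ on the cube. Three cases show its scope.

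- **Product densities** with monotone $F$ satisfy it for every $\kappa>0$.
- **Log-concave evidence** is the case $\kappa=1$. For discrete $p$, $F$ is monotone and $g(y)=\mathbb E\big[\prod_{i:X_i\ne c_i}y_i\big]/p(c)$ is a multiple of the generating polynomial of the support. So this case includes all Lorentzian measures with $p(0)>0$, among them strongly Rayleigh measures and the uniform law on the independent sets of a matroid [15]. It does not imply submodularity: $g=1+y_1+y_2+2y_1y_2$ is log-concave, yet $F(\{1,2\})=\log5>2\log2$.
- **Every strictly increasing $F$** satisfies it for some finite $\kappa$, by compactness. For continuous variables, multiplying all coordinates by $\lambda$ adds $|S|\log\lambda$ to $F$. Thus $F$ is strictly increasing in suitable units, and the best support of size $k$ is unchanged. Any approximation ratio for $F$ refers to the chosen units.

For $\kappa>1$, the function $\Phi$ need not be concave, but it still obeys a global first-order bound. Where $1+(1-\kappa)u>0$, define
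$$r(u)=r_\kappa(u)=\frac{\log(1+(1-\kappa)u)}{1-\kappa},\qquad r_1(u)=u .$$

**Theorem 4.** *Assume Condition 3. Let $x,y\in[0,1]^d$ satisfy $1+(1-\kappa)\Phi_i(y)(x_i-y_i)>0$ for all $i$. Then*
$$\Phi(x)\le\Phi(y)+\sum_i r\big(\Phi_i(y)(x_i-y_i)\big).$$

This is analogous to the passage from spectral to entropic independence [16]. The proof is a uniqueness argument on boxes, in the spirit of Gale and Nikaido [17].

## 3 Approximate inference without submodularity

Let $C_\kappa=\kappa\log\kappa/(\kappa-1)$, with $C_1=1$. Since $H(t)/t$ decreases from $\infty$ to $0$, there is a unique $\rho=\rho(\kappa)\in(0,1)$ with
$$H(\rho)=\rho\,C_\kappa. \tag{1}$$

**Theorem 5.** *Fix $\kappa,\epsilon>0$. There is a randomized polynomial-time algorithm that, under Condition 3, returns a set $S$ with $|S|\le k$ such that, with probability at least $2/3$,*
$$F(S)\ge(\rho(\kappa)-\epsilon)\,\mathrm{OPT}.$$

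| $\kappa$ | $\to0$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho(\kappa)$ | $\to1$ | $0.772\ldots$ | $0.648\ldots$ | $1/2$ | $\sim e/\kappa$ |

We have $\rho(\kappa)>1-1/e$ for $\kappa\le1.08$. Running greedy selection alongside retains $1-1/e$ whenever $F$ is in fact submodular. The number $\rho(1)$ is the positive fixed point of the binary entropy, and it gives the following special case.

**Corollary 6.** *If $p$ is discrete and the generating polynomial of its support is log-concave, then a support of value at least $0.648\,\mathrm{OPT}$ can be found in randomized polynomial time.*

The algorithm first tunes the inclusion probabilities. For a price $a>0$ it maximizes the penalized evidence $\Phi(y)-\sum_i r(ay_i)$ over a box. Theorem 4 shows that approximately stationary points are approximately optimal. The algorithm tracks the maximizer as $a$ increases and draws supports from $\mu_y$ along the way. When their expected size is just below $k$, one of them has the required value.

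### 3.1 Optimality of the approximation ratio

**Theorem 7.** *Fix $\kappa\ge1$, $\epsilon>0$ and $q>0$. There is a $k$ with the following property as $d\to\infty$. For every randomized algorithm making at most $d^q$ evaluations of $F$, there is a smooth positive density on $\mathbb R^d$, satisfying Condition 3 and $F([d])=O(d)$, on which the algorithm attains $(\rho(\kappa)+\epsilon)\,\mathrm{OPT}$ with probability $o(1)$.*

The proof hides an optimal set, as in Nemhauser and Wolsey [18]. The new work lies in preserving Condition 3 on the whole cube. The hard instances have submodularity ratio at most $\rho(\kappa)+\epsilon$. So for $\kappa\ge1$, the bound $1-e^{-\gamma}$ yields at best $1-e^{-\rho(\kappa)}$ on this class. At $\kappa=1$ that is $0.477$, against the optimal $0.648$.

## 4 Conclusion

Sparse information projection is not submodular in general. Under Condition 3, its optimal approximation ratio is the solution of (1) for every $\kappa\ge1$. For $\kappa<1$ the same formula is attainable, but we have not shown it to be optimal. The running time is a polynomial of high degree, and $\kappa$ may be large for strongly correlated Gaussians. Faster algorithms and general matroid constraints are left open.

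---

# Supplement

## Preliminaries

Put $K=\lceil\kappa\rceil$. For $S\sim\mu_y$, let $m$ and $\Sigma$ be the mean and covariance of $1_S$. The laws $\mu_y$ form an exponential family in the logits of $y$, with log partition function $\Phi(y)-\sum_i\log(1-y_i)$. With $v_i=y_i(1-y_i)$, differentiation gives
$$m_i=y_i+v_i\Phi_i,\qquad \Sigma_{ij}=v_iv_j\Phi_{ij}+1_{i=j}\,v_i\big(1+(1-2y_i)\Phi_i\big). \tag{2}$$
These identities extend to the closed cube by continuity.

**Lemma A.** *Under Condition 3, the following hold on $[0,1]^d$.*

1. $y_i\Phi_i=\mathbb E_{\mu_y}\big[1-e^{F(S\setminus\{i\})-F(S)}\big]\in[0,1]$.
2. $|\Phi_{ij}|\le K\Phi_i\Phi_j$.
3. $y_i\le m_i\le y_ie^{F([d])}$ *and* $\Sigma\preceq K\,\mathrm{diag}(m)$.

*Proof.* Monotonicity gives $\Phi_i\ge0$ and $1\le g\le e^{F([d])}$. Part 1 follows from $\partial_ig=g|_{y_i=1}-g|_{y_i=0}$.

The matrix $(\kappa-1)\mathrm{diag}(\Phi_i^2)-\nabla^2\Phi$ is positive semidefinite with diagonal entries $\kappa\Phi_i^2$. Its $2\times2$ minors give part 2 for $i\ne j$, and $\Phi_{ii}=-\Phi_i^2$ covers $i=j$.

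The bounds on $m_i$ follow from $m_i=y_i\,g|_{y_i=1}/g$. In (2), the first term of $\Sigma$ is at most $(\kappa-1)\mathrm{diag}((v_i\Phi_i)^2)\preceq(K-1)\mathrm{diag}(m)$. The second is at most $\mathrm{diag}(m)$. ∎

## Base densities for sparse structure

**Proof of Proposition 2.** (a) Let $\psi_0(t)=e^{-\pi t^2/\delta^2}$ and $\psi_1(t)=2\pi t^2e^{-\pi t^2}$. Their values at $0$ are $1$ and $0$, and their integrals are $\delta$ and $1$. Put
$$\omega(T)=\sum_{U\subseteq T}(-\delta)^{|T\setminus U|}e^{F(U)},\qquad p(x)\propto\sum_T\omega(T)\prod_{i\in T}\psi_1(x_i)\prod_{i\notin T}\psi_0(x_i).$$
For small $\delta>0$, every $\omega(T)$ is positive. The integral of the last sum over $\{x_{S'}=0\}$ is $\sum_{T\subseteq S}\omega(T)\delta^{|S\setminus T|}=e^{F(S)}$.

(b) Let $G$ be the adjacency matrix of the disjoint union of a path and a clique, each on $k$ vertices. Take $d=2k$, $c=0$, $\theta=1/(2d)$ and precision matrix $2\pi(I-\theta G)$. Then
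$$F(S)=-\tfrac12\log\det(I-\theta G_S)=\sum_{j\ge2}\frac{\theta^j}{2j}\operatorname{tr}(G_S^j).$$
The traces count closed walks, so $F$ is monotone. If $S$ spans $e(S)$ edges, then $\operatorname{tr}(G_S^j)\le 2e(S)d^{j-2}$, with equality for $j=2$. Hence $\theta^2e(S)/2\le F(S)\le\theta^2e(S)$.

All singletons tie, so greedy selection can start on the path. It then stays there, because only neighbors of the current set have positive gain. It obtains at most $\theta^2(k-1)$, while the clique has value at least $\theta^2k(k-1)/4$. ∎

Call a point $y$ of a compact box *stationary* for $\Psi$ if $\langle\nabla\Psi(y),x-y\rangle\le0$ for all $x$ in the box.

**Lemma B.** *Let $\Psi$ be $C^2$ near a compact box. Suppose that at every point of the box, the principal submatrix of $\nabla^2\Psi$ indexed by $Z=\{i:\partial_i\Psi=0\}$ is negative definite. Then $\Psi$ has exactly one stationary point, namely its maximizer.*

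*Proof.* Every stationary point is a strict local maximum. Indeed, feasible displacements outside $Z$ lose to first order, and those inside $Z$ lose to second order.

We induct on the dimension, dimension zero being trivial. Fix the last coordinate at $t$. The slice satisfies the hypothesis, so it has a unique stationary point $y(t)$, which is its maximizer. By uniqueness, $y(t)$ is continuous. By the envelope theorem, $\psi(t)=\Psi(y(t),t)$ has derivative $\partial_d\Psi(y(t),t)$.

The stationary points of $\Psi$ therefore correspond exactly to those of $\psi$, and each of these is a strict local maximum of $\psi$. If there were two, the minimum of $\psi$ between them would occur at an interior stationary point. That point could not be a strict local maximum. ∎

**Proof of Theorem 4.** Work on the box spanned by $x$ and $y$, and take $\delta>0$ small. Put $h_i(t)=r_{\kappa+\delta}(\Phi_i(y)(t-y_i))$ if $\Phi_i(y)>0$, and $h_i(t)=\delta(t-y_i)^2$ otherwise. Since $r_\kappa''=(\kappa-1)(r_\kappa')^2$, in both cases $h_i''>(\kappa-1)(h_i')^2$.

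Let $\Psi(z)=\Phi(z)-\sum_ih_i(z_i)$. On $Z$ we have $\Phi_i=h_i'$, so Condition 3 gives
$$(\nabla^2\Psi)_{ZZ}\preceq\mathrm{diag}\big((\kappa-1)(h_i')^2-h_i''\big)_{i\in Z}\prec0 .$$
Since $\nabla\Psi(y)=0$, Lemma B gives $\Psi(x)\le\Psi(y)$. Let $\delta\to0$. ∎

## Approximate inference without submodularity

In this section Condition 3 holds, and implicit constants depend only on $\kappa$.

We begin with sampling. The chain below is the field dynamics of [19], analyzed as in [20]. Walks that change a bounded number of elements at a time are used similarly in [21].

**Lemma C.** *For $y\in(0,1-\eta]^d$, one can sample from $\mu_y$ to total variation error $\xi$ in time polynomial in $d$, $F([d])$, $\log(1/\eta)$ and $1/\xi$.*

*Proof.* Let $\mu=\mu_{y'}$ for any $y'\in(0,1)^d$. Draw $S\sim\mu$ and reveal its elements at independent exponential times of rate one. Given the set $T$ revealed by time $t$, the law of $S$ is proportional to $\mu(S)e^{-t|S|}1_{S\supseteq T}$. This law has the form $\mu_{y''}$ with $y''\in[0,1]^d$, so Lemma A applies to it. Use a subscript $t$ for its moments.

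An element $i\notin T$ is revealed at rate $m_{t,i}$. For any function $f$, the martingale $\mathbb E_tf$ then jumps by $\mathrm{Cov}_t(f,1_{i\in S})/m_{t,i}$. Hence
$$-\frac{d}{dt}\,\mathbb E\,\mathrm{Var}_tf=\mathbb E\sum_{i\notin T}\frac{\mathrm{Cov}_t(f,1_{i\in S})^2}{m_{t,i}}\le K\,\mathbb E\,\mathrm{Var}_tf,$$
by Cauchy–Schwarz and $\Sigma\preceq K\,\mathrm{diag}(m)$. At $e^{-t}=\delta$ this gives $\mathbb E\,\mathrm{Var}_tf\ge\delta^K\mathrm{Var}_\mu f$.

Consider the chain that deletes each element independently with probability $\delta$, leaving $T$, and then draws $U\supseteq T$ with probability proportional to $\mu(U)\delta^{|U|}$. It is reversible and positive semidefinite, with Dirichlet form $\mathbb E\,\mathrm{Var}_tf$. So its spectral gap is at least $\delta^K$. From an initial law bounded by $2\mu$, it reaches error $\delta$ in $\lceil\delta^{-K}\log(1/\delta)\rceil$ steps.

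We implement each step conditioned on $|U\setminus T|\le K$, using at most $(d+1)^K$ evaluations. At stationarity $(U,T)$ has the law of $(S,T)$. So each step of the exact chain, started from a law bounded by $2\mu$, violates this restriction with probability at most $2(d\delta)^{K+1}$. By coupling, the implemented run has error $O(d^{K+1}\delta\log(1/\delta))$.

Apply such runs successively to the laws proportional to $\mu_y(S)e^{-u|S|}$. Decrease $u$ from $F([d])+\log(4d/(\eta\xi))$ to $0$ in steps of at most $(\log2)/d$. The first law is within $\xi/2$ of the point mass at $\emptyset$, and each law is bounded by twice the next. The errors add over polynomially many runs, so an inverse polynomial $\delta$ suffices. ∎

Fix $\epsilon\le1/4$, and let $\eta=c_\kappa\epsilon^2/d$ with $c_\kappa>0$ a sufficiently small constant. In particular $d\le1/\eta$. Put $Q=[\eta,1-\eta]^d$. For $a>0$ define
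$$s=\min\{1,1/(\kappa a)\},\qquad b=as\le1/\kappa,\qquad D(a)=r(b)-\log s\ge0,$$
$$\Psi_a(z)=\Phi(sz)-\sum_ir(bz_i),\qquad V(a)=\max_{z\in Q}\Psi_a(z).$$
For $u\in[0,1/\kappa]$, the quantity $1/r'(u)=1+(1-\kappa)u$ lies between $1$ and $1/\kappa$. It is also at most $1+u$, so $r(u)\ge\log(1+u)$.

**Lemma D.** *For all $a>0$, we have $\log(1+a)\ge\rho D(a)$ and $V(a)\ge(\mathrm{OPT}-kD(a))_+-O(d\eta)$.*

*Proof.* If $a\ge1/\kappa$, then $D(a)=\log a+C_\kappa$. Weighted AM–GM and (1) give
$$\log(1+a)\ge\rho\log a+H(\rho)=\rho(\log a+C_\kappa), \tag{3}$$
an inequality valid for all $a>0$, with equality at $a=\rho/(1-\rho)$.

If $a\le1/\kappa$, then $D(a)=r(a)$. The derivative of $\log(1+a)-\rho r(a)$ has the sign of $1-\rho-\kappa a/(1+a)$, which is decreasing. So the minimum on $[0,1/\kappa]$ is at an endpoint, where the value is nonnegative.

For the second claim, $\Psi_a(\eta\mathbf 1)\ge-O(d\eta)$. Now let $S_*$ be optimal, and take $z$ equal to $1-\eta$ on $S_*$ and $\eta$ elsewhere. Integrating Lemma A(1) gives $\Phi(t1_{S_*})\ge\mathrm{OPT}+k\log t$ for $0<t\le1$. By monotonicity,
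$$\Psi_a(z)\ge\mathrm{OPT}+k\log(s(1-\eta))-kr(b)-O(d\eta)=\mathrm{OPT}-kD(a)-O(d\eta).\qquad∎$$

**Lemma E.** *For $z\in Q$, let $\Gamma=\max_{x\in Q}\langle\nabla\Psi_a(z),x-z\rangle$. Then $\min\{1,V(a)-\Psi_a(z)\}=O(\Gamma)$.*

*Proof.* We may assume that $\Gamma$ is below a small constant. Write $\Gamma=\sum_i\gamma_i$, where $\gamma_i\ge0$ is the maximum of the $i$th term. For $x\in Q$ put $u_i=b\,r'(bz_i)(x_i-z_i)$. Then
$$1+(1-\kappa)u_i=\frac{1+(1-\kappa)bx_i}{1+(1-\kappa)bz_i}\ge\min\{\kappa,1/\kappa\},\qquad r(u_i)=r(bx_i)-r(bz_i).$$
So $r$ is defined and $r'=O(1)$ on $[u_i,u_i+\gamma_i]$. Moreover,
$$-1\le s\,\Phi_i(sz)(x_i-z_i)\le u_i+\gamma_i .$$
The hypothesis of Theorem 4 for $sx$ and $sz$ follows from the left inequality if $\kappa\le1$, and from the right one if $\kappa>1$. Since $r$ is increasing,
$$\Phi(sx)-\Phi(sz)\le\sum_ir(u_i+\gamma_i)\le\sum_i\big(r(bx_i)-r(bz_i)\big)+O(\Gamma).\qquad∎$$

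The algorithm uses Frank–Wolfe steps to follow the maximizer of $\Psi_a$.

**Algorithm 1** Support selection by penalized evidence

1. If $k<16K/\epsilon^4$, search exhaustively and return an optimum.
2. Record the set of $k$ indices with the largest $F(\{i\})$. Set $a=\eta^2$ and $z=(1-\eta)\mathbf 1$.
3. Repeat:
   - Draw a fresh batch of samples from $\mu_{sz}$, and record those of size at most $k$.
   - If $\kappa a\ge d\,e^{F([d])}$, leave the loop.
   - Use the batch to estimate $\nabla\Psi_a(z)$ to within $\eta^4$ in each coordinate. Let $x\in Q$ maximize the inner product with this estimate.
   - Set $z\leftarrow z+\eta^7(x-z)$ and $a\leftarrow a\exp(\eta^{11})$.
4. Return the best recorded set.

**Proof of Theorem 5.** Step 1 takes polynomial time for fixed $\kappa$ and $\epsilon$, so assume $k\ge16K/\epsilon^4$. The loop has polynomially many iterations. By Lemma A(1), $\partial_{z_i}\Phi(sz)$ is $1/z_i$ times the mean of a $[0,1]$-valued variable. By Hoeffding's inequality, batches of polynomial size make all estimates accurate with probability at least $0.9$. By Lemma C, we may treat all samples as exact at a further cost of $0.1$ in probability.

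*Tracking the maximizer.* By Lemma A, the entries of $\nabla^2\Psi_a$ are $O(\eta^{-2})$ on $Q$, and $\Psi_a(z)$ is $O(d)$-Lipschitz in $\log a$. So one iteration changes the deficit $\Delta=V(a)-\Psi_a(z)$ to at most
$$\Delta-\eta^7\Gamma+O\big(\eta^7\cdot d\eta^4+\eta^{14}d^2\eta^{-2}+d\eta^{11}\big)=\Delta-\eta^7\Gamma+O(\eta^{10}).$$
If $\Delta\ge\eta$, Lemma E gives $\Gamma=\Omega(\eta)$, and $\Delta$ does not increase. Otherwise it stays below $2\eta$. Initially $z$ maximizes $\Phi$ on $Q$ and the penalty is $O(d\eta^2)$, so $\Delta\le\eta$. Hence $\Delta\le2\eta$ throughout.

*Reaching the right size.* By Lemma A(3), the expected size $\sum_im_i$ is at least $d-1$ at the start and at most $1$ at the end. Its derivative in each logit of $y=sz$ is at most $d$ in absolute value. Each logit moves by $O(\eta^5)$ per iteration, so the expected size moves by at most $1$.

Consider the first iteration at which it is within $1$ of $(1-\epsilon)k$. There $\mathrm{Var}|S|\le Kk$, and Chebyshev's inequality gives
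$$\mu_y\big((1-2\epsilon)k\le|S|\le k\big)\ge1-\frac{Kk}{(\epsilon k-1)^2}\ge1-\frac{\epsilon^2}{4}. \tag{4}$$

*Value of a sample.* Define the probability law $\hat\pi(S)=\pi_y(S)(1+a)^{|S|}/\prod_i(1+ay_i)$. The sets with $\mu_y(S)<e^{-\epsilon^2}\hat\pi(S)$ have total $\mu_y$-mass at most $e^{-\epsilon^2}\le1-\epsilon^2/2$. Every other set satisfies
$$
\begin{aligned}
F(S)&\ge\Phi(y)-\sum_i\log(1+ay_i)+|S|\log(1+a)-\epsilon^2\\
&\ge\Psi_a(z)+|S|\log(1+a)-\epsilon^2 .
\end{aligned}\tag{5}
$$
So a sample satisfies both (5) and the size bounds in (4) with probability at least $\epsilon^2/4$. A batch of at least $10/\epsilon^2$ samples contains such a set with probability at least $0.9$. For that set, Lemma D and $\Delta\le2\eta$ give
$$
\begin{aligned}
F(S)&\ge(\mathrm{OPT}-kD(a))_++(1-2\epsilon)\rho\,kD(a)-2\epsilon^2\\
&\ge(1-2\epsilon)\rho\,\mathrm{OPT}-2\epsilon^2 .
\end{aligned}
$$
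If $\mathrm{OPT}\ge\epsilon$, this is at least $(\rho-4\epsilon)\mathrm{OPT}$.

*Small optimum.* Suppose $\mathrm{OPT}<\epsilon$. For $|S|\le k$, put $\phi(t)=\Phi(t1_S)\in[0,\epsilon]$. Lemma A(2) gives $|\phi''|\le K(\phi')^2$. So $\phi'e^{K\phi}$ is nondecreasing and $\phi'e^{-K\phi}$ is nonincreasing. Hence $F(S)=\int_0^1\phi'$ is within a factor $e^{K\epsilon}$ of
$$\phi'(0)=\sum_{i\in S}\big(e^{F(\{i\})}-1\big).$$
The set recorded in step 2 maximizes this sum, so its value is at least $e^{-2K\epsilon}\,\mathrm{OPT}$.

Replacing $\epsilon$ by $\epsilon/(4K)$ completes the proof. ∎

## Optimality of the approximation ratio

Now let $\kappa\ge1$. We first construct the objective on the hidden set. Put
$$\beta_j=\frac{k+(\kappa-1)j}{k-j}\qquad(0\le j<k),$$
which is an increasing sequence. The next lemma extends a local-to-global criterion for log-concave polynomials [15, 22], which corresponds to $\kappa=1$. Its proof is a continuous trickle-down argument of the kind used in [23].

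**Lemma F.** *Let $g(y)=\sum_{T\subseteq[k]}w_{|T|}\prod_{i\in T}y_i$, where $w_0=1$, all $w_j>0$, and $w_jw_{j+2}/w_{j+1}^2\le\beta_{j+1}/\beta_j$ for $0\le j\le k-2$. Then $U\mapsto\log g(1_U)$ is strictly increasing and satisfies Condition 3.*

*Proof.* Let $c_j=\frac{k+(\kappa-1)(j+1)}{k+(\kappa-1)j}$, so that $c_{j+1}=2-1/c_j$. We show by downward induction on $j=|T|$ that $h=\partial^Tg$, as a function of the other $k-j$ variables, satisfies
$$M:=c_j\,\frac{\nabla h\nabla h^\top}{h}-\nabla^2h\succeq0 \tag{6}$$
on the nonnegative orthant. For $j=k-1$ the Hessian vanishes, so (6) holds.

Let $j\le k-2$. At the origin, (6) reads $w_jw_{j+2}(\mathbf 1\mathbf 1^\top-I)\preceq c_jw_{j+1}^2\mathbf 1\mathbf 1^\top$. This holds because $c_j(k-j)/(k-j-1)=\beta_{j+1}/\beta_j$.

Now move along a ray $y=tv$ with $v\ge0$, using dots for derivatives in $t$. Write $u=\nabla h$, $B=\nabla^2h$, $W=\mathrm{diag}(v_i/u_i)$, $c=c_j$ and $c'=c_{j+1}$. Then $\dot h=u^\top v$ and $\dot u=Bv$. The induction hypothesis gives
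$$\dot B=\sum_iv_i\nabla^2(\partial_ih)\preceq c'BWB .$$
Substituting $B=c\,uu^\top/h-M$ and $Wu=v$, we obtain
$$\dot M\succeq(2c^2-c-c'c^2)\frac{\dot h\,uu^\top}{h^2}+\frac{c(c'-1)}{h}\big(uv^\top M+Mvu^\top\big)-c'MWM .$$
The first coefficient is zero. So $\dot M\succeq EM+ME^\top$, where $E=c(c'-1)uv^\top/h-c'MW/2$. Let $\dot P=-PE$ and $P(0)=I$. Then $P$ is invertible and $PMP^\top$ is nondecreasing, which proves (6).

At $j=0$, (6) and Cauchy–Schwarz give
$$\nabla^2\Phi\preceq\frac{\kappa-1}{k}\nabla\Phi\nabla\Phi^\top\preceq(\kappa-1)\,\mathrm{diag}(\Phi_i^2).$$
Finally, $g$ is multiaffine, so it is the evidence of $\log g(1_U)$. This function is strictly increasing because all coefficients are positive. ∎

**Proof of Theorem 7.** *The objective on the hidden set.* Fix an integer $n\ge3q$, a small $\delta>0$ and $k>n$. Put $a=\rho/(1-\rho)$ and $\tau=\log(1+a)+\delta$. For $\sigma\in[0,1]$, let $g_\sigma$ have the coefficients
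$$w_0=1,\qquad w_{j+1}/w_j=a\,\max\{1,\beta_j/\beta_n\}^{\sigma}.$$
These satisfy the hypothesis of Lemma F. Define $F_\sigma(U)=\log g_\sigma(1_U)+\delta|U|$. Then
$$F_\sigma(U)=\tau|U|\quad\text{if }\sigma=0\text{ or }|U|\le n. \tag{7}$$

As $k\to\infty$, we have $\beta_n\to1$ and
$$\frac1k\sum_{j<k}\log\beta_j\to\int_0^1\log\frac{1+(\kappa-1)t}{1-t}\,dt=C_\kappa .$$
So for $\sigma=1$, $F_1([k])\ge\log w_k\ge k(\log a+C_\kappa-o(1))$. Equality holds in (3) for our $a$. We can therefore fix $\delta$ and $k$ so that
$$\tau k<(\rho+\epsilon)F_1([k]). \tag{8}$$
From now on, implicit constants may depend on every parameter except $d$.

*Slack in the condition.* By (2), in the open cube and for $i\ne j$,
$$R_{ij}=\frac{\Sigma_{ij}}{(m_i-y_i)(m_j-y_j)},\qquad m_i-y_i=m_i(1-y_i)(1-e^{-\ell_i}).$$
Here $\ell_i=\operatorname{logit}m_i-\operatorname{logit}y_i=\log(g|_{y_i=1}/g|_{y_i=0})$. For $g=g_\sigma$, it is positive and bounded above uniformly in $y$ and $\sigma$.

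Add $\delta|U|$ to the objective and lower each logit of $y$ by $\delta$. This leaves $m$ and $\Sigma$ unchanged, increases $1-y_i$, and replaces $\ell_i$ by $\ell_i+\delta$. So $R$ becomes $\Theta R\Theta$, where $\Theta$ is diagonal with entries in $(0,\theta]$ for a constant $\theta<1$. Hence every $F_\sigma$ has $\lambda_{\max}(R)\le\theta^2\kappa<\kappa$. By continuity this holds on the closed cube.

*Hiding the set.* Let $L=d^{2/3}$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For a $k$-set $A\subseteq[d]$, identified with $[k]$, define
$$F^A(S)=F_{\chi(|S\setminus A|/L)}(S\cap A)+\tau|S\setminus A| .$$
By Proposition 2(a), $F^A$ comes from a smooth positive density. For large $d$, $F^A([d])=\tau d$.

Let $G(\cdot,t)$ be the evidence of $F_{\chi(t)}$. It is at least $1$ and has bounded derivatives of each fixed order in all its arguments. The log evidence of $F^A$ is
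$$\Phi(y)=\sum_{i\notin A}\log\big(1+(e^\tau-1)y_i\big)+\log\mathbb E\,G(y_A,N/L),$$
where $N$ is a sum over $i\notin A$ of independent Bernoulli variables with means $e^\tau y_i/(1+(e^\tau-1)y_i)$.

The standard deviation of $N/L$ is at most $d^{-1/6}$. So $\mathbb E\,G$ and its derivatives in $y_A$ agree with those of $G(y_A,\mathbb EN/L)$ up to $O(d^{-1/6})$. Differentiating $\mathbb E\,G$ in a coordinate outside $A$ takes a difference of step $1/L$ in the second argument, times a bounded factor. One such derivative is therefore $O(1/L)$, and two distinct ones give $O(1/L^2)$.

It follows that, for large $d$, every $\Phi_i$ is bounded below by a positive constant. In particular $F^A$ is strictly increasing. Uniformly in $y$, its interaction matrix has the following blocks.

- The $A\times A$ block is that of some $F_\sigma$, up to $O(d^{-1/6})$.
- The $A\times A'$ block has norm $O(\sqrt d/L)=O(d^{-1/6})$.
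- The $A'\times A'$ block has norm $O(d/L^2)=O(d^{-1/3})$.

Thus $\lambda_{\max}(R)\le\theta^2\kappa+o(1)\le\kappa$, and Condition 3 holds.

*Indistinguishability.* Choose $A$ uniformly at random. By (7), $F^A(S)\ne\tau|S|$ requires $|S|<L+k$ and $|S\cap A|>n$. For a fixed $S$, this has probability at most
$$\binom{k}{n+1}\Big(\frac{L+k}{d}\Big)^{n+1}=O\big(d^{-(n+1)/3}\big).$$

Fix the algorithm's random bits and run it on the function $\tau|S|$. Take a union bound over its at most $d^q$ queries and its output. Since $n\ge3q$, with probability $1-o(1)$ the function $F^A$ agrees with $\tau|S|$ on all these sets. In that event the algorithm behaves identically on $F^A$ and returns a value of at most $\tau k$.

On the other hand, $\mathrm{OPT}\ge F^A(A)=F_1([k])$. By (8), the returned value is below $(\rho+\epsilon)\,\mathrm{OPT}$. Averaging over the random bits and then fixing $A$ proves the theorem. ∎
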